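# Accelerated Stochastic Gradient Descent Tracks Nearly as Well as the Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a regression vector that drifts as a random walk has long forced a choice. The Kalman filter is optimal, but takes $d^2$ time and memory per sample. Stochastic gradient descent takes only $d$, but its error can be larger by a factor polynomial in $d$, and momentum is not usually thought to help. This paper removes the choice, up to logarithms. It gives an accelerated stochastic gradient method with nearly linear time and memory per sample whose error covariance is within a polylogarithmic factor of the Kalman filter's. The guarantee holds in every direction, at every time and noise level, and for every distribution of i.i.d. inputs. The method does not know the distribution, and no moment or conditioning assumption is made. Under the usual fourth moment assumptions the factor improves to $1+\varepsilon$, once the Kalman filter's time constant exceeds the burn-in time of accelerated SGD by a polylogarithmic factor. The main technical step is a distribution-free characterization of the random Riccati equation.

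## 1 Introduction

Jain, Kakade, Kidambi, Netrapalli and Sidford (2018) showed that momentum helps in streaming least squares regression. Their method reaches the minimax risk after about $\sqrt{\kappa\tilde\kappa}$ samples, where stochastic gradient descent (SGD) needs $\kappa$. Here $\kappa$ is the condition number and $\tilde\kappa\le\kappa$ is the statistical condition number. The larger aim behind that result is to obtain, at the cost of SGD, the accuracy of the best estimator on the problem at hand.

This paper pursues that aim when the target moves. We use the standard model of adaptive filtering:
$$
x_t^*=x_{t-1}^*+w_t,\qquad b_t=\langle a_t,x_t^*\rangle+\xi_t,\qquad t=1,2,\dots \tag{1}
$$
Here $x_0^*=0$, $w_t\sim N(0,I_d)$, $\xi_t\sim N(0,\sigma^2)$ with $\sigma>0$, and $a_t\sim\mathcal D$, all independent. Section 2.3 covers other drift covariances and an unknown start. Large $\sigma$ means that the drift is slow relative to the noise.

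A *filter* computes $\hat x_t$ from the samples before time $t$. Its error covariance is
$$
\Sigma_t=\mathbb E(\hat x_t-x_t^*)(\hat x_t-x_t^*)^\top .
$$
When $H=\mathbb E\,aa^\top$ exists, its excess risk is $\operatorname{Tr}(H\Sigma_t)$.

| Algorithm | Excess risk | Regime | Time per sample and memory |
|---|---|---|---|
| SGD (LMS), best step size | $\sigma\sqrt{d\operatorname{Tr}H}$ | $\sigma\to\infty$ | $d$ |
| Recursive least squares, best forgetting factor | $\sigma\sqrt{d\operatorname{Tr}H}$ | $\sigma\to\infty$ | $d^2$ |
| Kalman filter | $\sigma\operatorname{Tr}H^{1/2}$ | $\sigma\to\infty$ | $d^2$ |
| Theorem 1 | $\mathrm{polylog}(dt)\times$ Kalman | all $\mathcal D,\sigma,t$ | $\tilde O(d)$ |
| Theorem 2 | $(1+\varepsilon)\,\sigma\operatorname{Tr}H^{1/2}$ | $\sigma/\sqrt\mu\ge\tilde\Omega(\varepsilon^{-4}\sqrt{\kappa\tilde\kappa})$ | $\tilde O(d/\varepsilon)$ |

*Table 1. The first three rows are classical steady-state formulas (Widrow et al., 1976; Ljung and Gunnarsson, 1990; Eweda, 1994). Here $\mu=\lambda_{\min}(H)$.*

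### 1.1 Review: Tracking with Quadratic Memory

The filter of Kalman (1960) returns the posterior mean. Its posterior covariance obeys the random Riccati equation
$$
\Pi_1=I,\qquad \Pi_{t+1}=\big(\Pi_t^{-1}+a_ta_t^\top/\sigma^2\big)^{-1}+I. \tag{2}
$$
Every filter satisfies $\Sigma_t\succeq\mathbb E\Pi_t$.

SGD can be far from this bound. Take Gaussian inputs and step size $\gamma$, and let $\mathcal R$ be the steady-state excess risk. Stationarity of the mean squared distance to the target gives
$$
2\gamma\mathcal R\ge d+\gamma^2(\sigma^2+\mathcal R)\operatorname{Tr}H,
\qquad\text{hence}\qquad
\mathcal R\ge\max\big\{\sigma\sqrt{d\operatorname{Tr}H},\ d\operatorname{Tr}H\big\}.
$$
The method of this paper attains $\sigma\operatorname{Tr}H^{1/2}+(\operatorname{Tr}H^{1/2})^2$ up to logarithms. For the spectrum $\lambda_i=i^{-2}$, the gain ranges from $\sqrt d$ to $d$, again up to logarithms.

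### 1.2 A thought experiment: Can Momentum Replace the Kalman Gain?

For large $\sigma$, the Kalman filter averages over about $\sigma/\sqrt\lambda$ samples in an eigendirection of $H$ with eigenvalue $\lambda$. SGD averages over $1/(\gamma\lambda)$ samples, so no step size suits all directions. A momentum method responds in time proportional to $1/\sqrt\lambda$. The square root of acceleration is thus the same square root that the Riccati equation produces.

There are two obstacles. First, a momentum term has a single damping rate, while each direction needs its own. We use one term for each dyadic rate.

Second, the square root law fails for some distributions. Take the discrete example of Jain et al., in which $a$ is the $i$th basis vector with probability $p_i$. For small $\sigma$, the error variance in coordinate $i$ is about the time since it was last observed. This is $1/p_i$, not a multiple of $1/\sqrt{p_i}$. Now divide each sample by the standard deviation of its prediction error, about $p_i^{-1/2}$. The eigenvalues become $p_i^2$, and the law holds again.

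We will see that this rescaling works for every distribution, and that it can be learned without storing a matrix.

### 1.3 Contributions

The main result is that nearly linear time and memory suffice to match the Kalman filter up to logarithms, on every instance of (1). The proof has three parts.

1. We show that $\mathbb E\Pi_t$ equals the solution of a deterministic fixed-point equation up to logarithms, for arbitrary $\mathcal D$. The difficult direction is that the Kalman filter cannot do much better than this solution.
2. We bound the covariance of a multiscale momentum method run on rescaled samples.
3. We show that the method can learn the rescaling by tracking simulated targets.

A second construction obtains the sharp constant when the drift is slow.

### 1.4 Related Work

**Accelerated stochastic approximation.** Jain et al. (2018) treat a fixed target, and Chen, Ding and Fang (2026) extend their result to generalized linear prediction. We follow Jain et al. in controlling multiplicative noise by a semidefinite fourth moment inequality. Averaging several momentum buffers is the aggregated momentum of Lucas et al. (2019).

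**Momentum and tracking.** At small step sizes, LMS with fixed momentum behaves like LMS with a rescaled step (Sharma et al., 1998; Yuan et al., 2016). Sahu, Hogan and Wells (2026) prove that standard momentum can be suboptimal under drift. Jin, Zheng and Guo (2026) give stability, tracking and regret bounds for momentum LMS. We know of no earlier filter with $o(d^2)$ memory that is proved to be within a subpolynomial factor of the Kalman filter at all noise levels, even for Gaussian inputs with general covariance.

**Cheaper second-order filters.** Fast recursive least squares (Cioffi and Kailath, 1984) needs shift-structured inputs. Guarantees for sketched second-order methods (Luo et al., 2016) depend on the spectrum outside the sketch. Representing uncertainty by simulated errors is the idea of the ensemble Kalman filter (Evensen, 1994). We use such an ensemble only to assign one scalar to each sample, which is why a polylogarithmic ensemble suffices.

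**Random Riccati equations.** Bougerol (1993) studies their contraction properties, and Sinopoli et al. (2004) bound their means by concavity. Our fixed-point iteration resembles the Lewis weight iteration of Cohen and Peng (2015). Our lower bound uses leave-one-out comparisons, as in El Karoui et al. (2013), but it cannot rely on concentration of quadratic forms.

**Memory lower bounds.** For a fixed unknown target, subquadratic memory provably costs samples (Sharan, Sidford and Valiant, 2019; OpenAI, 2026). Those bounds concern removing a large initial error. In (1), uncertainty arrives gradually.

## 2 Main Results

We write $\|v\|_S^2=v^\top Sv$. The letters $c,C$ denote positive universal constants. Time counts arithmetic operations, and memory counts real numbers.

### 2.1 Assumptions and Definitions

Theorem 1 assumes only the model (1), with $\sigma$ known.

**Scales.** A *scale* is a function $s:\mathbb R^d\to(0,\infty)$. For a horizon $n=2^J\ge2$, put
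$$
H_s=\mathbb E\frac{aa^\top}{s(a)^2},\qquad P_s=(H_s+n^{-2}I)^{-1/2}.
$$
Call $s$ *safe* if $s(a)^2\ge\sigma^2+\|a\|^2$ for all $a$, and
$$
\Pr_{a\sim\mathcal D}\big[a^\top P_sa>s(a)^2\big]\le n^{-3}.
$$

**Effective covariance.** Let $P_n$ be the positive definite solution of
$$
P=\Big(\mathbb E\frac{aa^\top}{\sigma^2+a^\top Pa}+n^{-2}I\Big)^{-1/2}. \tag{3}
$$

**Condition numbers.** For Theorem 2, assume that $\mathcal D$ has finite fourth moments and that $\mu=\lambda_{\min}(H)>0$. Let $R^2$, $\tilde\kappa$ and $\nu$ be the least numbers with
$$
\mathbb E\big[\|a\|^2aa^\top\big]\preceq R^2H,\qquad
\mathbb E\big[\|a\|_{H^{-1}}^2aa^\top\big]\preceq\tilde\kappa H,\qquad
\mathbb E\big[\|a\|_{H^{-1/2}}^2aa^\top\big]\preceq\nu H,
$$
and put $\kappa=R^2/\mu\ge\tilde\kappa$.

Since $2H^{-1/2}\preceq\theta I+H^{-1}/\theta$ for all $\theta>0$, we have $\nu/\sqrt\mu\le\sqrt{\kappa\tilde\kappa}$. Testing the definition of $\nu$ on a top eigenvector gives $\nu^2\ge\lambda_{\max}(H)$. For centered Gaussian inputs, $\nu\le3\operatorname{Tr}H^{1/2}$.

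### 2.2 Algorithm and Main Theorem

> **Algorithm 1: Multiscale momentum** (horizon $n=2^J$, step size $\eta$).
>
> Put $\theta_j=1-2^{-j}$, and start with all vectors equal to zero. Given the direction $g_t$, set
> $$v_t^j=\theta_jv_{t-1}^j+g_t\quad(1\le j\le J),\qquad x_{t+1}=\theta_Jx_t+\frac{\eta^2}{J}\sum_{j=1}^Jv_t^j.$$
> To *run on samples* $(\hat a_t,\hat b_t)$, take $g_t=\hat a_t(\hat b_t-\langle\hat a_t,x_t\rangle)$ and $\eta=c_1/J$.

> **Algorithm 2: Self-calibrating filter.**
>
> Run one copy of the following for each $n=2^J\ge2$. Put $L=\lceil\log_2(J+1)\rceil$, $N=2\lceil C_1\log(dn)\rceil+1$ and $m=\lfloor n/(4LN)\rfloor$. If $m=0$, output $0$ for $n\le t<2n$. Otherwise:
>
> 1. **Calibrate**, using the inputs at times $n/4<t\le n/2$. Start with $s_0(a)^2=\sigma^2+n\|a\|^2$. For $i=0,\dots,L-1$:
>    - Make $N$ successive runs of Algorithm 1, each on $m$ fresh inputs $\hat a=a/s_i(a)$. In each run, simulate the labels from model (1) with inputs $\hat a$, a new random walk, and unit noise.
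>    - Store the errors $e_1,\dots,e_N$ at step $m$ of these runs, and define
>    $$s_{i+1}(a)^2=\min\Big\{s_i(a)^2,\ \ \sigma^2+\|a\|^2+C_1\frac nm\operatorname{median}_{k\le N}\langle a,e_k\rangle^2\Big\}.$$
> 2. **Track**, for $n/2<t<2n$. Run Algorithm 1 on the samples $(a_t,\ \phi_tb_t)/s_L(a_t)$, where $\phi_t=\min\{1,\,2t/n-1\}$.
> 3. **Output**, for $n\le t<2n$, the iterate $x_t$ if $\|x_t\|\le(dn)^4$, and $0$ otherwise.

Here $c_1$ is a small universal constant and $C_1$ is a large one. At most three copies are active at any time.

**Theorem 1.** *Let $\mathcal D$ be any distribution on $\mathbb R^d$, let $\sigma>0$, and let $t\ge2$. Put $\ell=\log(dt)$, and let $n$ be the power of two with $n\le t<2n$. At step $t$, Algorithm 2 uses $O(d\ell^2)$ time and memory, and*
$$
c\,\ell^{-3/2}P_n\ \preceq\ \mathbb E\Pi_t\ \preceq\ \Sigma_t\ \preceq\ C\ell^{11/2}P_n .
$$
*In particular,*
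$$
\Sigma_t\preceq C\log^7(dt)\;\mathbb E\Pi_t .
$$

**Theorem 2.** *Assume the moment conditions of Section 2.1. Let $0<\varepsilon\le1/2$, and suppose that*
$$
\sigma\ge C\nu\,\varepsilon^{-4}\log^4(\kappa/\varepsilon).
$$
*There is a deterministic filter, depending on $\mathcal D$ only through $\mu,\nu,\kappa$, that uses $O(d\varepsilon^{-1}\log^2(\kappa/\varepsilon))$ time and memory per sample and satisfies*
$$
\operatorname{Tr}(H\Sigma_t)\le(1+\varepsilon)\,\sigma\operatorname{Tr}H^{1/2}\qquad\text{for all }t.
$$
*For $t\ge\sigma/(\varepsilon\sqrt\mu)$, every filter has excess risk at least $\sigma\operatorname{Tr}H^{1/2}/(1+\varepsilon)$.*

The number $\sigma/\sqrt\mu$ is the longest window over which the Kalman filter averages. For fixed $\varepsilon$, Theorem 2 applies once this window exceeds $\sqrt{\kappa\tilde\kappa}$ by logarithmic factors. That is the sample size at which accelerated SGD becomes statistically efficient for a fixed target.

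### 2.3 Discussion and Open Problems

Suppose the drift has a known covariance $BB^\top$. Write $x_t^*=By_t^*$ and use the inputs $B^\top a_t$. Since Theorem 1 places no condition on the inputs, it applies unchanged. Each prediction then needs one extra product with $B^\top$.

If the start is unknown, with $x_0^*\sim N(0,\rho I)$, Theorem 1 still holds for $t\ge\rho$. The Kalman covariance only increases, and Lemma 5 below allows the additional variance.

The exponent $7$ is not optimized, and we do not know whether a constant factor is possible for all $\mathcal D$ and $\sigma$. Dependent inputs, unknown drift covariance and general state dynamics are not covered.

## 3 Proof Outline

Fix $n=2^J\ge2$. We first record the basic properties of the effective covariance.

**Lemma 3.** *Equation (3) has a unique positive definite solution, and $\frac12I\preceq P_n\preceq nI$. Under the moment conditions, $P_n\preceq(\sigma+\nu)H^{-1/2}$.*

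**The lower bound.** Equation (3) treats the uncertainty in $\langle a_t,x_t^*\rangle$ as if it were fresh noise. It is not fresh: the Kalman filter can cancel it by combining nearly dependent samples that arrive close together. The next lemma limits what such coincidences can gain.

**Lemma 4 (Riccati lower bound).** *For all $T\ge n$, $\ \mathbb E\Pi_T\succeq cJ^{-3/2}P_n$.*

The proof constructs a perturbation of the target's path that is likely under the prior and nearly invisible in the labels. It starts from a smooth path and removes its effect on the labels at successively halved time scales. Each halving doubles the cost of a correction. A leave-two-out argument shows that the squared residual decays at the same rate, so each scale costs about the same.

**The upper bound.**

**Lemma 5 (Covariance of the iterates).** *Let $s$ be safe. Run Algorithm 1 for at most $2n$ steps on*
$$
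\hat a_t=a_t/s(a_t),\qquad \hat b_t=\langle\hat a_t,y_t\rangle+\hat\xi_t .
$$
*Assume the following.*

- *The target is $y_t=\phi_tx_t^\circ$, and it is zero just before the run begins.*
- *The process $x^\circ$ is a centered Gaussian random walk with $N(0,I)$ increments, independent of the inputs. Its covariance during the run is $\rho_tI$ with $\rho_t\le4n$.*
- *The numbers $\phi_t\in[0,1]$ are deterministic, with $|\phi_t-\phi_{t-1}|\le2/n$.*
- *Given the walk, the past and $a_t$, the noise $\hat\xi_t$ is centered with variance at most $1$.*

*Then $\mathbb E(x_t-y_t)(x_t-y_t)^\top\preceq CJ^2P_s$ throughout the run.*

**Lemma 6 (Calibration).** *Suppose $m\ge1$. With probability at least $1-(dn)^{-8}$, the scale $s_L$ is safe and $P_{s_L}\preceq CJ^2LN\,P_n$.*

Theorem 1 follows by combining these three bounds.

For Theorem 2, we write the Kalman gain $H^{-1/2}/\sigma$ as an integral of resolvents. Each resolvent is applied by a copy of Algorithm 1 that tracks a ridge regression on the current residuals. Acceleration makes these copies faster than the outer filter in all eigendirections at once.

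## 4 Conclusion

For a regression vector that follows a random walk, observed through i.i.d. inputs, quadratic memory improves the error by at most a polylogarithmic factor. Momentum supplies the correct response time in each direction, and one learned scalar per sample handles the rest of the input distribution.

## Appendix A. Setup

Appendix B collects auxiliary lemmas. Appendix C proves Lemma 4, Appendix D proves Lemmas 5 and 6, and Appendices E and F prove the theorems.

For a random scalar $X$, write $|X|_2=(\mathbb EX^2)^{1/2}$. The symbol $z$ denotes the lag operator, and sequences vanish before a run starts. For $X(z)=\sum_{i\ge0}X_iz^i$, let $\|X\|_\infty$ be its maximum modulus on the unit disc, and let $\|X\|_2^2=\sum_i|X_i|^2$. By Parseval's identity, $\|X\|_2^2$ is the mean of $|X|^2$ on the unit circle.

We use the following fact repeatedly. Suppose the vectors $\zeta_t$ are centered and uncorrelated, with covariance at most $h(H)$. Apply a filter $X_\lambda(z)$ in each eigendirection of $H$. Then, in the eigenbasis, the output has covariance at most
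$$
\operatorname{diag}\big(h(\lambda)\,\|X_\lambda\|_2^2\big). \tag{4}
$$

## Appendix B. Useful lemmas

**Proof of Lemma 3.** Let $\mathcal F(P)$ be the right side of (3). The expectation is finite, because its integrand is at most $P^{-1}$.

The square root is operator monotone, so $\mathcal F$ is monotone and $\mathcal F(\alpha P)\preceq\sqrt\alpha\,\mathcal F(P)$ for $\alpha\ge1$. Thus $\mathcal F$ is a $\frac12$-contraction in the Thompson metric $\|\log(P^{-1/2}P'P^{-1/2})\|$, which is complete. It therefore has a unique fixed point.

Clearly $P_n\preceq nI$. Also $P_n^{-2}\preceq P_n^{-1}+I$, which gives $P_n\succeq I/2$.

For the last claim put $\alpha=\sigma+\nu$. Jensen's inequality, under the law of $a$ reweighted by $\langle a,v\rangle^2$, gives
$$
\mathbb E\frac{\langle a,v\rangle^2}{\sigma^2+\alpha\,a^\top H^{-1/2}a}\ \ge\ \frac{v^\top Hv}{\sigma^2+\alpha\nu}\ \ge\ \frac{v^\top Hv}{\alpha^2}.
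$$
So $\mathcal F(\alpha H^{-1/2})\preceq\alpha H^{-1/2}$, and the iterates from this matrix decrease to $P_n$. ∎

**Lemma 7.** *If $H$ exists, then $\mathbb E\Pi_t^{-1}\preceq H^{1/2}/\sigma+I/t$.*

*Proof.* The function $\varphi(x)=x/(1+x)$ is operator monotone and operator concave, and
$$
\Pi_{t+1}^{-1}=\varphi(\Pi_t^{-1}+a_ta_t^\top/\sigma^2).
$$
By Jensen's inequality and induction, it suffices to check a scalar inequality for $r=\sqrt\lambda/\sigma$. By subadditivity,
$$
\varphi(r+r^2+1/t)\le\varphi(r+r^2)+\varphi(1/t)\le r+\frac1{t+1}.\qquad∎
$$

Algorithm 1 can be written as $(1-\theta_Jz)x=Mg$. Here, and for $\lambda\ge0$, we define
$$
M(z)=\frac{\eta^2}J\sum_{j=1}^J\frac z{1-\theta_jz},\qquad D_\lambda(z)=1-\theta_Jz+\lambda M(z).
$$

**Lemma 8.** *There is a universal $c_2>0$ such that the following holds. Suppose $\eta\sqrt\lambda\le c_2/J$, and put $\Omega=\eta\sqrt\lambda+1/n$. Then $D_\lambda$ has no zero in the closed unit disc, and*
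$$
\Big\|\frac1{D_\lambda}\Big\|_\infty+\Big\|\frac1{D_\lambda}\Big\|_2^2\le\frac{CJ}\Omega,\qquad
\Big\|\frac M{D_\lambda}\Big\|_2^2\le\frac{CJ\eta^4}{\Omega^3},\qquad
\Big\|\frac{\lambda M}{D_\lambda}\Big\|_\infty\le CJ .
$$

*Proof.* Write $D=D_\lambda$ and $\omega_0=\eta\sqrt\lambda$. Let $z=e^{i\omega}$ with $|\omega|\le\pi$, and put $W=|\omega|+1/n$. We have
$$
|1-\theta_jz|^2=4^{-j}+2\theta_j(1-\cos\omega).
$$
Hence $|1-\theta_Jz|\asymp W$ and $|M|\le C\eta^2/W$. Also
$$
\operatorname{Re}\frac z{1-\theta_jz}=\frac{2^{-j}-(1-\cos\omega)}{|1-\theta_jz|^2}\ge\frac{2^{-j}}{4^{-j}+\omega^2}-1 .
$$
Some $j$ has $2^{-j}\asymp W$. Therefore
$$
\operatorname{Re}D\ge c\Big(\frac1n+\omega^2\Big)+\frac{c\,\omega_0^2}{JW}-\omega_0^2 .
$$
If $W\le c/(2J)$, half of the middle term absorbs $-\omega_0^2$. Otherwise half of the first term does, because $1/n+\omega^2\ge W^2/2$ and $c_2$ is small. So
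$$
\operatorname{Re}D\ge c\Big(\frac1n+\frac{\omega_0^2}{JW}\Big)>0 .
$$
By harmonicity, $\operatorname{Re}D>0$ on the whole disc, and $\operatorname{Re}(1/D)$ has mean $1/D(0)=1$ on the circle.

Fix a large constant $C'$ and split the circle in two.

*Case $W>C'\Omega$.* Here $|\lambda M|\le CW/C'^2$, so $|D|\ge cW$ and $|M/D|\le C\eta^2/W^2$. These give all the stated bounds on this part of the circle.

*Case $W\le C'\Omega$.* Here $\operatorname{Re}D\ge c\Omega/J$. Hence $|1/D|\le CJ/\Omega$, and
$$
|D|^{-2}=\frac{\operatorname{Re}(1/D)}{\operatorname{Re}D}\le\frac{CJ}\Omega\operatorname{Re}(1/D).
$$
Integrating proves the first bound. The identity $\lambda M/D=1-(1-\theta_Jz)/D$ gives the third.

For the second bound, we have
$$
|M/D|\le C\eta^2\big(\Omega^{-2}+\Omega^{-1}|D|^{-1}\big).
$$
When $\omega_0\ge1/n$ this follows from the same identity, and otherwise from $|M|\le C\eta^2n$. Square it and integrate over this arc, which has length $O(\Omega)$. ∎

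## Appendix C. Lemmas and proofs for the Riccati lower bound

Fix $T\ge n$ and write $P=P_n$. Put
$$
s_t^2=\sigma^2+a_t^\top Pa_t,\qquad \hat a_t=a_t/s_t,\qquad H_\star=\mathbb E\,\hat a_t\hat a_t^\top .
$$
Then $\|\hat a_t\|_P\le1$, and $H_\star\preceq P^{-2}$ by (3). For a path $\delta=(\delta_t)$ in $\mathbb R^d$, define
$$
\mathcal E_0(\delta)=\frac{\|\delta_1\|^2}n+\sum_{t=1}^{T-1}\|\delta_{t+1}-\delta_t\|^2,\qquad
\mathcal E(\delta)=\mathcal E_0(\delta)+\sum_{t=1}^{T-1}\frac{\langle a_t,\delta_t\rangle^2}{\sigma^2}.
$$

### C.1 Correction kernels

For $\beta\ge1$ and $\Delta\in\mathbb Z$, let $G_\beta(\Delta)=P\exp(-\beta|\Delta|P^{-1})$.

**Lemma 9.** *Let $f$ be a finitely supported sequence in $\mathbb R^d$. Put $\delta=G_\beta*f$ and $q=\sum_t\langle f_t,\delta_t\rangle$. Then $q\ge0$, and:*

*(a) $|\langle v,\delta_t\rangle|\le\|v\|_P\sqrt q$ for all $v$ and $t$;*

*(b) $\mathcal E_0(\delta)\le9\beta q$;*

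*(c) $\sum_t\|\delta_t-Pf_t\|_{H_\star}^2\le\frac2\beta\big(q+\sum_t\|f_t\|_P^2\big)$.*

*Moreover:*

*(d) there is an even function $g_\beta$ with $\|G_\beta(\Delta)y\|_{H_\star}^2\le g_\beta(\Delta)\|y\|_P^2$ for all $y$, and $\sum_{\Delta\ne0}g_\beta(\Delta)\le4J/\beta$.*

*Proof.* In an eigendirection of $P$ with eigenvalue $p$, put $\theta=e^{-\beta/p}$. The Fourier transform of the kernel is
$$
\hat G(\omega)=\frac{p(1-\theta^2)}{|1-\theta e^{i\omega}|^2}>0 .
$$
So the kernel is positive definite, and (a) is its Cauchy–Schwarz inequality.

Since $|1-e^{i\omega}|\le2|1-\theta e^{i\omega}|$, we have $|1-e^{i\omega}|^2\hat G\le8\beta$. By Parseval, the increments contribute at most $8\beta q$ to $\mathcal E_0$. By (a), $\|\delta_1\|^2/n\le q$. This proves (b).

Next, $|\hat G-p|\le2p\theta/(1-\theta)\le2p^2/\beta$, and also $|\hat G-p|\le\hat G+p$. Hence
$$
p^{-2}|\hat G-p|^2\le\frac2\beta(\hat G+p).
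$$
Together with $H_\star\preceq P^{-2}$, this gives (c).

For (d), take $g_\beta(\Delta)=\max_{1/2\le p\le n}p^{-1}e^{-2\beta|\Delta|/p}$. On a dyadic interval $[p_0,2p_0]$, the expression is at most $p_0^{-1}e^{-\beta|\Delta|/p_0}$, whose sum over $\Delta\ne0$ is at most $2/\beta$. There are $J+1\le2J$ such intervals. ∎

### C.2 Decay of the residual

Let $C_0$ be a large universal constant. For $1\le j\le J$, put
$$
\beta_j=C_0J2^j,\qquad G_j=G_{\beta_j},\qquad g_j=g_{\beta_j},\qquad \gamma_j=\frac{4J}{\beta_j}=\frac{4\cdot2^{-j}}{C_0}.
$$
We require $3\sum_j\sqrt{\gamma_j}\le1/4$. Define matrices indexed by $t,t'\in\{1,\dots,T-1\}$:
$$
K_j(t,t')=\hat a_t^\top G_j(t-t')\hat a_{t'}+\frac{\sigma^2}{s_t^2}\mathbf 1_{t=t'} .
$$
Each $K_j$ is positive semidefinite with unit diagonal. Write $K_j=I+A_j$.

Given a deterministic path $\delta^0$, put $r_t=\langle\hat a_t,\delta_t^0\rangle$ and $Z^2=\mathbb E\|r\|^2$. Define
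$$
u^0=r,\qquad u^j=(I+3K_j)^{-1}u^{j-1}. \tag{5}
$$
Each step is a contraction, so
$$
(u^j)^\top(I+3K_j)u^j=\langle u^j,u^{j-1}\rangle\le\|u^{j-1}\|^2\le\|r\|^2. \tag{6}
$$

**Lemma 10.** *For $0\le j\le J$, $\ \mathbb E\|u^j\|^2\le C2^{-j}Z^2$, where $C$ does not depend on $C_0$.*

*Proof.* **Step 1: deleting samples.** Let $S$ be a set of at most two times. Let $u^{j,S}$ solve (5) with the indices in $S$ deleted, and extend it by zero on $S$. Put
$$
h_j^S(t)=\sum_{t'\ne t}G_j(t-t')\,\hat a_{t'}u_{t'}^{j,S},
\qquad\text{so that}\qquad
(A_ju^{j,S})_t=\langle\hat a_t,h_j^S(t)\rangle .
$$
Write $h_j$ for $h_j^\emptyset$. Both $u^{j,S}$ and $h_j^S$ are independent of $(a_t)_{t\in S}$. For $t\in S$, define
$$
\rho_t^S=|r_t|+3\sum_{j=1}^J|\langle\hat a_t,h_j^S(t)\rangle| .
$$

Let $S'\subseteq S$. On the indices outside $S'$,
$$
(I+3K_j)u^{j,S}=u^{j-1,S}+3\cdot\mathbf 1_{S\setminus S'}A_ju^{j,S}.
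$$
Subtract this from the recursion for $u^{j,S'}$. Every principal submatrix of $I+3K_j$ has an inverse of norm at most one. Induction on $j$ therefore gives
$$
\|u^{j,S'}-u^{j,S}\|\le\sum_{t\in S\setminus S'}\rho_t^S. \tag{7}
$$

**Step 2: bounding $\rho_t^S$.** Lemma 9(c) and (6) give
$$
\sum_t\|h_j(t)\|_{H_\star}^2\le\gamma_j\|r\|^2. \tag{8}
$$
Put $B_t=|r_t|_2+3\sum_j\big|\,\|h_j(t)\|_{H_\star}\big|_2$. By (8) and Minkowski's inequality, $\sum_tB_t^2\le4Z^2$.

By Lemma 9(d) and Cauchy–Schwarz,
$$
\|h_j^S(t)-h_j(t)\|_{H_\star}\le\sqrt{\gamma_j}\,\|u^{j,S}-u^j\| .
$$
For $t\in S$, integrate over $a_t$ and apply (7) with $S'=\emptyset$. This gives
$$
\big|\langle\hat a_t,h_j^S(t)\rangle\big|_2=\big|\,\|h_j^S(t)\|_{H_\star}\big|_2
\le\big|\,\|h_j(t)\|_{H_\star}\big|_2+\sqrt{\gamma_j}\sum_{t'\in S}|\rho_{t'}^S|_2. \tag{9}
$$
Hence $|\rho_t^S|_2\le B_t+\frac14\sum_{t'\in S}|\rho_{t'}^S|_2$. All these variables are bounded, and $|S|\le2$. Summing over $t\in S$ and rearranging,
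$$
\sum_{t\in S}|\rho_t^S|_2\le2\sum_{t\in S}B_t. \tag{10}
$$

**Step 3: the off-diagonal part is small.** Decompose
$$
(A_ju^j)_t=\langle\hat a_t,h_j^{\{t\}}(t)\rangle+\sum_{t'\ne t}A_j(t,t')\,(u^j-u^{j,\{t\}})_{t'} .
$$
By (8), (9) and (10), the first terms have total mean square at most $25\gamma_jZ^2$.

The square of the second term is at most
$$
\sum_{t'\ne t}A_j(t,t')^2\,\|u^j-u^{j,\{t\}}\|^2 .
$$
In the summand indexed by $t'$, take $S=\{t,t'\}$. Two uses of (7) give
$$
\|u^j-u^{j,\{t\}}\|\le2(\rho_t^S+\rho_{t'}^S).
$$
The variable $\rho_t^S$ does not depend on $a_{t'}$. By Lemma 9(d), integrating $A_j(t,t')^2$ over $a_{t'}$ gives at most $g_j(t-t')$. The same holds with $t$ and $t'$ exchanged. By (10), the summand therefore has expectation at most
$$
8g_j(t-t')\big(|\rho_t^S|_2^2+|\rho_{t'}^S|_2^2\big)\le64\,g_j(t-t')\,(B_t^2+B_{t'}^2).
$$
Summing over $t$ and $t'$ gives at most $512\gamma_jZ^2$. Thus $\mathbb E\|A_ju^j\|^2\le C2^{-j}Z^2$.

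**Step 4: conclusion.** Equation (5) reads $4u^j=u^{j-1}-3A_ju^j$. So
$$
\big|\,\|u^j\|\,\big|_2\le\tfrac14\big|\,\|u^{j-1}\|\,\big|_2+C2^{-j/2}Z,
$$
and the lemma follows by induction. ∎

### C.3 Proof of Lemma 4

**Changing the prior.** Let $\tilde\Pi_t$ solve (2) from $\tilde\Pi_1=nI$. The map $U(\Pi)=(\Pi^{-1}+aa^\top/\sigma^2)^{-1}$ is monotone, and $U(\alpha\Pi)\preceq\alpha U(\Pi)$ for $\alpha\ge1$. Also $\Pi_{t+1}\preceq(t+1)I$. So $\tilde\Pi_t\preceq\alpha\Pi_t$ implies
$$
\tilde\Pi_{t+1}\preceq\alpha\Pi_{t+1}-(\alpha-1)I\preceq\Big(1+(\alpha-1)\frac t{t+1}\Big)\Pi_{t+1}.
$$
By induction, $\tilde\Pi_T\preceq(1+\frac{n-1}T)\Pi_T\preceq2\Pi_T$.

Under the prior $x_1^*\sim N(0,nI)$, the posterior of $(x_1^*,\dots,x_T^*)$ is Gaussian with precision form $\mathcal E$. Hence every path satisfies
$$
\langle v,\delta_T\rangle^2\le(v^\top\tilde\Pi_Tv)\,\mathcal E(\delta).
$$
By Cauchy–Schwarz, every random path satisfies
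$$
\mathbb E\,v^\top\tilde\Pi_Tv\ \ge\ \frac{(\mathbb E\langle v,\delta_T\rangle)^2}{\mathbb E\,\mathcal E(\delta)}. \tag{11}
$$

**The test path.** Normalize $\|v\|_P=1$. Put $\beta_*=C_0J^{3/2}$ and $\delta_t^0=G_{\beta_*}(t-T)v$. Since $H_\star\preceq P^{-2}$,
$$
Z^2\le\sum_{\Delta\ge1}v^\top e^{-2\beta_*\Delta P^{-1}}v\le\frac1{2\beta_*}.
$$
Let $f_t^j=\hat a_tu_t^j$ for $1\le t<T$, and $f_t^j=0$ otherwise. Define
$$
\delta=\delta^0-3\sum_{j=1}^JG_j*f^j-Pf^J .
$$
We estimate the three quantities that enter (11).

*Labels.* Telescoping (5) gives $r-3\sum_jK_ju^j=u^J$. Also $\hat a_t^\top P\hat a_t=1-\sigma^2/s_t^2$. Hence
$$
\langle\hat a_t,\delta_t\rangle=\frac{\sigma^2}{s_t^2}\Big(3\sum_ju_t^j+u_t^J\Big).
$$
Since $\sigma\le s_t$, Lemma 10 gives $\mathbb E\sum_t\langle a_t,\delta_t\rangle^2/\sigma^2\le CZ^2$.

*Prior energy.* By (6) and Lemma 10,
$$
\mathbb E\sum_t\langle f_t^j,(G_j*f^j)_t\rangle\le\mathbb E\,(u^j)^\top K_ju^j\le C2^{-j}Z^2. \tag{12}
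$$
Also $\mathcal E_0(Pf^J)\le5n\|u^J\|^2$, and this has mean at most $CZ^2$ because $n=2^J$. Lemma 9(b) and the triangle inequality give
$$
\big(\mathbb E\,\mathcal E_0(\delta)\big)^{1/2}\le3\sqrt{\beta_*}+C\sum_{j=1}^J\sqrt{\beta_j2^{-j}}\,Z+CZ\le C\sqrt{C_0}\,J^{3/4}.
$$

*Endpoint.* By Lemma 9(a) and (12), $\mathbb E\langle v,\delta_T\rangle\ge1-CZ$. This is at least $1/2$ when $C_0$ is large.

Substituting into (11) gives $\mathbb E\,v^\top\Pi_Tv\ge cJ^{-3/2}$. ∎

## Appendix D. Lemmas and proofs for the upper bound

**Proof of Lemma 5.** Put $e_t=y_t-x_t$ and $f=(1-\theta_Jz)y$. Write $g_t=H_se_t+\zeta_t$, where
$$
\zeta_t=(\hat a_t\hat a_t^\top-H_s)e_t+\hat a_t\hat\xi_t .
$$
In an eigendirection of $H_s$ with eigenvalue $\lambda$,
$$
e=\frac1{D_\lambda}f-\frac M{D_\lambda}\zeta .
$$
Given the whole walk, the $\zeta_t$ are martingale differences. So they are uncorrelated with each other and with $f$.

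Since $\|\hat a_t\|\le1$, we have $\lambda\le1$, and Lemma 8 applies. Let $p=(\lambda+n^{-2})^{-1/2}$ be the corresponding eigenvalue of $P_s$. Then $\Omega\ge\eta/p$, so
$$
\|1/D_\lambda\|_2^2\le CJp/\eta,\qquad\|M/D_\lambda\|_2^2\le CJ\eta p^3 .
$$

*The drift.* We have
$$
f_t=\phi_t(x_t^\circ-x_{t-1}^\circ)+(\phi_t-\theta_J\phi_{t-1})\,x_{t-1}^\circ .
$$
Its coordinates in the eigenbasis are independent. In each coordinate, the first part is white with variance at most $1$. The second part has total mean square at most $2n\cdot(3/n)^2\cdot4n=72$ over the run, so Cauchy–Schwarz bounds its filtered variance by $72\|1/D_\lambda\|_2^2$. The drift therefore contributes covariance at most $(CJ/\eta)P_s$.

*The gradient noise.* Safety, together with $\|\hat a\|\le1$ and $P_s\preceq nI$, gives
$$
\mathbb E\big[(\hat a^\top P_s\hat a)\,\hat a\hat a^\top\big]\preceq H_s+n\cdot n^{-3}I=P_s^{-2}.
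$$
Suppose $\mathbb E\,e_ie_i^\top\preceq\alpha P_s$ for all $i<t$. Since $e_i$ is independent of $a_i$, it follows that $\mathbb E\,\zeta_i\zeta_i^\top\preceq(\alpha+1)P_s^{-2}$ for $i<t$. Only these $\zeta_i$ enter $e_t$, because $M(0)=0$. By (4),
$$
\mathbb E\,e_te_t^\top\preceq\big(CJ/\eta+CJ\eta(\alpha+1)\big)P_s .
$$
With $\eta=c_1/J$ and $c_1$ small, the induction closes at $\alpha=CJ^2$. ∎

**Proof of Lemma 6.** *One run.* Suppose $s=s_i$ is safe, and fix $a\ne0$. Let $e$ be the stored error of one simulated run. By Lemma 5 with $\phi\equiv1$,
$$
\mathbb E\langle a,e\rangle^2\le CJ^2\,a^\top P_sa .
$$
Given the inputs, $e$ is a centered Gaussian vector. Its covariance $S$ dominates the Kalman covariance of the simulated problem. So Lemma 7 gives
$$
\mathbb ES^{-1}\preceq H_s^{1/2}+I/m\preceq\frac{2n}mP_s^{-1}.
$$
By Cauchy–Schwarz, $(a^\top P_sa)^2\le(a^\top Sa)(a^\top P_sS^{-1}P_sa)$. Hence
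$$
\mathbb E\,\frac{a^\top P_sa}{a^\top Sa}\le\frac{2n}m .
$$
Apply Markov's inequality to both moment bounds, and use $\Pr[|N(0,1)|\le x]\le x$. For $C_1$ large, with probability at least $3/4$,
$$
a^\top P_sa\ \le\ C_1\frac nm\langle a,e\rangle^2\ \le\ \Lambda\,a^\top P_sa,\qquad \Lambda=CJ^2LN. \tag{13}
$$
Here we used $n/m\le8LN$.

*One round.* Given $s_i$, the $N$ runs are independent. By Hoeffding's inequality, their median violates (13) with probability at most $e^{-N/8}$. Call $a$ *bad* for this round if it does. By Fubini's theorem and Markov's inequality, the bad set has $\mathcal D$-mass at most $n^{-3}/L$, except with probability $Ln^3e^{-N/8}$.

Over all rounds, these failure probabilities sum to at most $(dn)^{-8}$ when $C_1$ is large. Assume that no round fails.

*Safety is preserved.* The scale $s_0$ satisfies $a^\top P_{s_0}a\le s_0(a)^2$ for every $a$. Since $s_{i+1}\le s_i$, we have $P_{s_{i+1}}\preceq P_{s_i}$. If $a$ has not been bad in any round so far, induction and (13) give
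$$
a^\top P_{s_{i+1}}a\le a^\top P_{s_i}a\le s_{i+1}(a)^2 .
$$
Also $s_{i+1}(a)^2\ge\sigma^2+\|a\|^2$ by construction. Thus $s_{i+1}$ is safe.

*The scales converge.* Suppose $P_{s_i}\preceq\alpha_iP_n$ with $\alpha_i\ge1$. By Lemma 3, we may take $\alpha_0=2n$. Outside the bad set, (13) and $P_n\succeq I/2$ give
$$
s_{i+1}(a)^2\le3\Lambda\alpha_i\,(\sigma^2+a^\top P_na).
$$
The bad set contributes at most $2n^{-3}I$ to the expectation in (3). Therefore
$$
H_{s_{i+1}}+n^{-2}I\ \succeq\ \frac{P_n^{-2}-(n^{-2}+2n^{-3})I}{3\Lambda\alpha_i}+n^{-2}I\ \succeq\ \frac{P_n^{-2}}{3\Lambda\alpha_i}.
$$
So we may take $\alpha_{i+1}=\sqrt{3\Lambda\alpha_i}$. Since $2^L\ge J+1$, this gives $\alpha_L\le3\Lambda(2n)^{2^{-L}}\le6\Lambda$. ∎

## Appendix E. Proof of Theorem 1

The first inequality is Lemma 4, and the second is the optimality of the posterior mean. Each active copy stores $O(LN+J)$ vectors and makes that many vector operations per sample. This gives the time and memory bounds.

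It remains to bound $\Sigma_t$. If $m=0$, then $\Sigma_t=tI\preceq16LN\,P_n$, and we are done. So assume $m\ge1$.

Calibration is independent of the target, the label noise and the later inputs. On the event of Lemma 6, apply Lemma 5 with $x^\circ=x^*$. Its hypotheses hold because $\phi_{n/2}=0$ and the noise variance is $\phi_t^2\sigma^2/s_L(a_t)^2\le1$. Since $\phi_t=1$ for $t\ge n$, the iterate $x_t$ has error covariance at most
$$
CJ^2P_{s_L}\preceq CJ^4LN\,P_n\preceq C\ell^{11/2}P_n .
$$

On this event $\mathbb E\|x_t\|^2\le CJ^2dn$, because $P_{s_L}\preceq nI$. Replacing a large iterate by zero adds at most
$$
\mathbb E\big[\|x_t^*\|^2\|x_t\|\big](dn)^{-4}\,I\preceq CI
$$
to the covariance. The complementary event contributes at most
$$
2\big((dn)^8+\mathbb E\|x_t^*\|^2\big)(dn)^{-8}I\preceq CI .
$$
Both terms are absorbed, since $I\preceq2P_n$. ∎

## Appendix F. Proof of Theorem 2

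The lower bound follows from Lemma 7 and the inequality $\mathbb E\Pi_t\succeq(\mathbb E\Pi_t^{-1})^{-1}$.

For the upper bound, it suffices to obtain the factor $1+C\varepsilon$ for all $\varepsilon$ below a universal constant. Let $n=2^J\ge2$ be least with $n\ge J^2\kappa/\varepsilon^4$, so that $J\asymp\log(\kappa/\varepsilon)$. We may assume $\sigma\ge(J/\varepsilon)^4\nu$. Put $\eta=\varepsilon^2/(J\nu)$.

**The filter.** We discretize the standard formula
$$
\sqrt\lambda=\frac2\pi\int_0^\infty\frac\lambda{\lambda+\tau^2}\,d\tau .
$$
(See Hale, Higham and Trefethen, 2008, for more efficient quadratures.) Take all nodes $\tau_l=\varepsilon\sqrt\mu\,(1+\varepsilon)^l\le\nu/\varepsilon$ with $l\ge0$, and weights $\alpha_l=2\varepsilon\tau_l/\pi$. There are $O(J/\varepsilon)$ nodes.

For $\lambda\in[\mu,\nu^2]$, the omitted tails contribute $O(\varepsilon\sqrt\lambda)$, and the integrand varies by a factor $1+O(\varepsilon)$ between consecutive nodes. So
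$$
q(\lambda):=\sum_l\frac{\alpha_l\lambda}{\lambda+\tau_l^2}=(1+O(\varepsilon))\sqrt\lambda .
$$

For each $l$, let $u^l$ be the iterate of Algorithm 1, with this $n$ and $\eta$, driven by
$$
g_t^l=a_t\big(b_t-\langle a_t,\hat x_t+u_t^l\rangle\big)-\tau_l^2u_t^l .
$$
Set $\hat x_1=0$ and $\hat x_{t+1}=\hat x_t+\sigma^{-1}\sum_l\alpha_lu_t^l$. The cost per sample is $O(dJ^2/\varepsilon)$.

**The error recursion.** Put $e_t=x_t^*-\hat x_t$ and
$$
\zeta_t^l=(a_ta_t^\top-H)(e_t-u_t^l)+a_t\xi_t .
$$
Given the walk, these are martingale differences. In an eigendirection of $H$ with eigenvalue $\lambda$, write
$$
D_l=D_{\lambda+\tau_l^2},\qquad
T_l=\frac{(\lambda+\tau_l^2)M}{D_l}=1-\frac{1-z+z/n}{D_l},
$$
$$
k=\frac{q(\lambda)}\sigma,\qquad
\pi_l=\frac{\alpha_l\lambda}{(\lambda+\tau_l^2)\,q(\lambda)} .
$$
Then $\sum_l\pi_l=1$, $0\le\pi_l\le C\varepsilon$ and $k\le2\varepsilon^4$. The updates become
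$$
u^l=\frac M{D_l}(\lambda e+\zeta^l),\qquad
Fe=w-\frac{kz}\lambda\sum_l\pi_lT_l\zeta^l, \tag{14}
$$
where $F=1-z+kz\sum_l\pi_lT_l$.

**Comparison with the ideal filter.** Lemma 8 applies to each $D_l$, because $\eta\sqrt{\lambda+\tau_l^2}\le2\varepsilon/J$. With our choices of $\sigma$ and $n$, and since $\nu/\sqrt\mu\le\kappa$, it gives
$$
\|1/D_l\|_\infty+\|1/D_l\|_2^2\le\frac{CJ^2\nu}{\varepsilon^2\sqrt\lambda}\le C\varepsilon^2\min\{1/k,\ n\}.
$$
Let $F_0=1-(1-k)z$. On the unit disc, $|F_0|\ge k$ and $|1-z|\le2|F_0|$. Hence $|F/F_0-1|\le C\varepsilon^2$ there, and in particular $F$ has no zero in the disc.

We also have $\|1/F_0\|_2^2=1/(2k-k^2)$, and
$$
\|T_l/F_0\|_2\le\|1/F_0\|_2\big(1+\|1/D_l\|_\infty/n\big)+2\|1/D_l\|_2 .
$$
It follows that
$$
\|1/F\|_2^2\le\frac{1+C\varepsilon}{2k},\qquad\|T_l/F\|_2^2\le\frac{1+C\varepsilon}{2k}. \tag{15}
$$

**The multiplicative noise is negligible.** We show by induction on $t$ that
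$$
\mathbb E\,\zeta_t^l(\zeta_t^l)^\top\preceq(1+\varepsilon)\sigma^2H\qquad\text{for all }l. \tag{16}
$$
The vectors $e_t$ and $u_t^l$ involve only earlier values of the $\zeta^l$. By (4), (14) and (15), the term of $e_t$ driven by $w$ has covariance at most $C\sigma H^{-1/2}$. Each of the $O(J/\varepsilon)$ other terms has covariance at most $C\varepsilon^2\sigma H^{-1/2}$. The triangle inequality in $L^2$ then gives
$$
\mathbb E\,e_te_t^\top\preceq CJ^2\sigma H^{-1/2}.
$$

Now consider the two parts of $u_t^l$ in (14). Multiplying a transfer function by $\lambda M/D_l$ increases its norm $\|\cdot\|_2$ by a factor at most $CJ$. So the same argument bounds the covariance of the part driven by $e$ by $CJ^4\sigma H^{-1/2}$. By Lemma 8, the part $(M/D_l)\zeta^l$ has covariance at most $CJ\eta\sigma^2H^{-1/2}$. Altogether,
$$
\mathbb E(e_t-u_t^l)(e_t-u_t^l)^\top\preceq C\varepsilon^2\,\frac{\sigma^2}\nu\,H^{-1/2}.
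$$
By the definition of $\nu$, the covariance of $\zeta_t^l$ is at most $(1+C\varepsilon^2)\sigma^2H$. This proves (16) for small $\varepsilon$.

**The risk.** Along a single eigenvector, the $\pi_l$ are scalars that sum to one. So (14), (15), (16) and the triangle inequality bound the variance of $e_t$ in that direction by
$$
(1+C\varepsilon)\Big(\frac1{2k}+\frac{k\sigma^2}{2\lambda}\Big)\le(1+C'\varepsilon)\frac\sigma{\sqrt\lambda}.
$$
Multiplying by $\lambda$ and summing over the eigenvalues proves the theorem. ∎
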